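# Functions of Gaussian vectors exceeding values close to their mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a standard Gaussian vector and $g$ a continuous, integrable function whose Hessian is bounded from above by a constant $L\ge0$. We prove that $\mathbb P(g(Z)\ge \mathbb Eg(Z)-L/2)\ge 1/2$. The shift is optimal and depends on neither the dimension nor the gradient of $g$. For unbounded Hessians it may be replaced by the expected positive part of the largest eigenvalue of the Hessian, again with the best constant. When the Hessian is bounded from both sides, we also bound the probability of exceeding any positive shift and obtain a dimension-free coupling of Tusnády type. The proofs reduce each problem to a Gaussian measure on a line or a plane.

## 1 Introduction

The median of a binomial distribution lies within one unit of its mean, however large the standard deviation is [11]. Greenberg and Mohri [10] bounded the probability of reaching the mean itself by $1/4$ from below, for means of at least one. Wiklund [20] found the corresponding sharp bounds for constant integer shifts, and studied similar probabilities for Poisson and beta distributions. The general question he raises is when a family of random variables avoids becoming so skewed that it rarely exceeds a value near its centre. Such values are out of reach of concentration inequalities.

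Most sharp answers concern particular families. Chen and Rubin [4] showed that the mean of a gamma distribution with unit scale exceeds its median by less than $1/3$. Gaunt and Ouimet [9] recently treated weighted sums and differences of two gamma variables with a common shape, and Lyon [15] the beta distribution. Székely and Bakirov [19] found the extremal probabilities for positive semidefinite forms in centred Gaussian variables.

For general functions $g$ of a Gaussian vector there are two closely related results. Kwapień [13] deduced from Ehrhard's inequality [5] that a concave $g$ reaches its mean with probability at least $1/2$. Without concavity one has the second order Poincaré inequalities of Chatterjee [3] and of Nourdin, Peccati and Reinert [16]. These bound the distance between mean and median by a multiple of $\|\nabla^2g\|_4\|\nabla g\|_4/\sigma$, where $\sigma$ is the standard deviation. They need control of the gradient and of both ends of the spectrum of the Hessian, so they do not contain Kwapień's theorem.

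We show that the largest eigenvalue of the Hessian alone controls how far the median can fall below the mean. We find the best constant for each of its $L^p$ norms, $1\le p\le\infty$. Kwapień's theorem is the case where this eigenvalue is never positive. Other special cases are a sharp bound for all Gaussian polynomials of degree two and, through the beta distribution, the binomial fact we began with.

Under a two-sided bound on the Hessian, the same method compares every quantile of $g(Z)$ with a normal quantile. This gives analogues of the binomial inequalities of Slud [17] and Tusnády [2]. The method also gives a second order Poincaré inequality in which the gradient does not appear.

Our tool is a decomposition of the Gaussian measure into low-dimensional Gaussian measures that preserves finitely many integrals. It is modelled on the localisation lemma of Lovász and Simonovits [14], whose pieces are merely log-concave and can be too skewed for our purposes. The construction is a discrete form of Eldan's stochastic localisation [6]. The idea of steering that process by a constraint, until only a low-dimensional Gaussian remains, is due to Klartag [12]; see also Eldan and Shamir [7]. We prove the version we need.

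## 2 Main Results

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$ with distribution $\gamma$, and $\zeta$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We write $\bar\Phi=1-\Phi$, and $\|A\|$ for the operator norm of a matrix $A$. The function $g\colon\mathbb R^n\to\mathbb R$ is continuous and $\gamma$-integrable. The mean of $g(Z)$ is $\mu$ and its variance, when finite, is $\sigma^2$.

For a continuous $\lambda\colon\mathbb R^n\to[0,\infty)$, we write $\nabla^2g\le\lambda$ if, for every $x$ and every unit vector $v$, the second distributional derivative of $t\mapsto g(x+tv)$ is at most $\lambda(x+tv)$. If $g$ is $C^2$, one may take $\lambda$ to be the positive part of the largest eigenvalue of the Hessian. For a constant $L\ge0$, the condition $\nabla^2g\le L$ says that $g(x)-L|x|^2/2$ is concave.

A shift is unavoidable, even for bounded Hessians. The function $g(x)=(x_1-u)_+^2/2$ is convex with $\nabla^2g\le1$, yet $\mathbb P(g(Z)\ge\mu)\le\bar\Phi(u)$, which tends to $0$ as $u$ grows. To describe the shift that suffices, put
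$$
w(t)=\frac{\mathbb E(\zeta-|t|)_+}{\varphi(t)}=1-\frac{|t|\,\bar\Phi(|t|)}{\varphi(t)},\qquad c_p=\|w(\zeta)\|_{p'},\qquad \frac1p+\frac1{p'}=1 .
$$
Then $c_1=w(0)=1$ and $c_\infty=\mathbb E\zeta^2/2=1/2$.

**Theorem 1.** *Let $1\le p\le\infty$ and suppose that $\nabla^2g\le\lambda$ with $\|\lambda(Z)\|_p<\infty$. Then every median $M$ of $g(Z)$ satisfies*
$$
\mu-M\le c_p\|\lambda(Z)\|_p .
$$
*The constant $c_p$ is optimal for every $p$ and $n$. In particular, if $\nabla^2g\le L$ for a constant $L\ge0$, then*
$$
\mathbb P\big(g(Z)\ge\mu-L/2\big)\ge1/2 .
$$

For comparison, Kwapień's theorem applied to $g(x)-L|x|^2/2$ gives the shift $nL/2$. Theorem 1 says that only one of the $n$ directions has to be paid for.

Smaller shifts are also exceeded with a probability that is bounded away from zero.

**Corollary 1.** *If $\nabla^2g\le L$, then for $N=1,2,\dots$*
$$
\mathbb P\Big(g(Z)\ge\mu-\frac L{2N}\Big)\ge1-2^{-1/N}\ge\frac1{2N}.
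$$

We do not claim that this is optimal for $N\ge2$. Applying Theorem 1 to a quadratic polynomial and to its negative gives the following.

**Corollary 2.** *Let $Q=\langle AZ,Z\rangle+\langle b,Z\rangle$, where $b\in\mathbb R^n$ and $A$ is symmetric with spectrum in $[-\alpha_-,\alpha_+]$ for some $\alpha_\pm\ge0$. Every median $M$ of $Q$ satisfies*
$$
\operatorname{tr}A-\alpha_+\le M\le\operatorname{tr}A+\alpha_- .
$$

Both bounds are sharp, since $\zeta^2+b\zeta$ has mean $1$ and its median tends to $0$ as $b\to\infty$.

The binomial distribution is covered as follows. For $1\le k\le m$ and $0<p<1$, let $U\sim\chi^2_{2k}$ and $V\sim\chi^2_{2(m-k+1)}$ be independent. Since $U/(U+V)\sim\operatorname{Beta}(k,m-k+1)$,
$$
\mathbb P(\operatorname{Bin}(m,p)\ge k)=\mathbb P\big(pV-(1-p)U\ge0\big).
$$
By Corollary 2, this is at least $1/2$ when $k\le mp+p/2$ and at most $1/2$ when $k\ge mp+(1+p)/2$. The second statement contains the upper bound in Theorem 1 of [20].

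To exceed a value above its mean, $g(Z)$ must have some variance. When the Hessian is bounded from both sides, the variance is all one needs to know.

**Theorem 2.** *Suppose that $g$ is differentiable and $\nabla g$ is $L$-Lipschitz, where $L>0$. Let $\tau=\sqrt{(\sigma^2-L^2)_+}$. For every $z\ge0$,*
$$
\mathbb P\Big(g(Z)\ge\mu+\tau z-\frac L2(1+z^2)\Big)\ \ge\ \bar\Phi(z)\ \ge\ \mathbb P\Big(g(Z)>\mu+\sigma z+\frac L2(z+3)^2\Big).
$$

**Corollary 3.** *Under the assumptions of Theorem 2, the following hold.*

*a) If $l\ge0$ and $\sigma^2\ge2L(L+l)$, then*
$$
\mathbb P\big(g(Z)\ge\mu+l\big)\ge\bar\Phi\left(\frac{2l+L}{\tau+\sqrt{\tau^2-L(2l+L)}}\right).
$$
*In particular, $\mathbb P(g(Z)\ge\mu)>1/4$ whenever $\sigma\ge3L/2$.*

*b) One can couple $g(Z)$ with a standard normal $\zeta$ so that, almost surely,*
$$
|g(Z)-\mu-\sigma\zeta|\le\frac L2\big(|\zeta|+3\big)^2 .
$$

The example $g(x)=Lx_1^2/2$ shows that the coefficient $L/2$ of $\zeta^2$ cannot be lowered.

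For an example with many interacting variables, let $G$ be an $m\times m$ matrix of independent standard normals. Consider $\operatorname{tr}f\big((G+G^{T})/\sqrt{2m}\big)$, where $f$ is $C^2$ and $|f''|\le1$. The trace of a convex function of a symmetric matrix is convex. Applying this to $x^2/2\pm f(x)$ shows that we may take $L=2/m$. The mean and median of every such eigenvalue statistic therefore differ by at most $1/m$.

If the Hessian is only square integrable, a coupling still exists in mean square.

**Theorem 3.** *If $g$ is $C^2$ and $\sigma<\infty$, one can couple $g(Z)$ with a standard normal $\zeta$ so that*
$$
\mathbb E\big(g(Z)-\mu-\sigma\zeta\big)^2\le2\,\mathbb E\|\nabla^2g(Z)\|^2 .
$$

The Wasserstein bound of [16] controls the first moment of this difference. It uses the fourth moment of the Hessian and carries the additional factor $\|\nabla g\|_4/\sigma$, which is at least $1$ and can be arbitrarily large.

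## 3 Proofs

All three theorems rest on one decomposition. Let $\Theta$ be the set of pairs $\theta=(x,\Sigma)$, where $x\in\mathbb R^n$ and $\Sigma$ is symmetric with $0\le\Sigma\le I$. Write $\gamma_\theta$ for the Gaussian measure with mean $x$ and covariance $\Sigma$, and $\gamma_\theta(F)$ for the integral of $F$ against it.

We call a random $\theta=(X,\Sigma)$ a *decomposition* if $\mathbb E\gamma_\theta=\gamma$. Every decomposition satisfies
$$
\mathbb E|X|^2\le n,\qquad \mathbb E|\gamma_\theta(F)|\le\gamma(|F|) \tag{1}
$$
for all $\gamma$-integrable Borel functions $F$.

**Theorem 4.** *Let $F_1,\dots,F_k$ be $\gamma$-integrable Borel functions. There is a decomposition $\theta=(X,\Sigma)$ such that, almost surely, $\operatorname{rank}\Sigma\le k$ and $\gamma_\theta(F_j)=\gamma(F_j)$ for all $j$.*

*Proof.* We may assume $k<n$. Suppose first that the $F_j$ are continuous and bounded by $C$ in absolute value, and fix $0<\varepsilon<\eta$. We define a Markov chain on $\Theta$ starting from $(0,I)$.

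At $\theta=(x,\Sigma)$, let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at least $\eta$. If $\dim E\le k$, the chain stays where it is. Otherwise there is a unit vector $v\in E$ satisfying the $k$ linear conditions
$$
\int\langle\Sigma^+v,\,y-x\rangle F_j(y)\,\gamma_\theta(dy)=0,\qquad j=1,\dots,k, \tag{2}
$$
where $\Sigma^+$ is the pseudoinverse. To make the choice measurable, normalise the first non-zero column of the orthogonal projection onto the solution space. The chain then moves to
$$
\theta'=\big(x+\sqrt\varepsilon\,\xi v,\ \Sigma-\varepsilon vv^T\big),
$$
where $\xi$ is a fresh standard normal variable.

Since $\eta vv^T\le\Sigma$, the measure $\gamma_\theta$ is the distribution of
$$
W=x+\sqrt\eta\,\zeta v+W',
$$
where $W'\sim\mathrm N(0,\Sigma-\eta vv^T)$ is independent of $\zeta$. Put $r=\sqrt{\varepsilon/\eta}$ and write $\zeta=r\xi+\sqrt{1-r^2}\,\xi'$, where $\xi'$ is another independent standard normal. The conditional distribution of $W$ given $\xi$ is $\gamma_{\theta'}$. Hence every state of the chain is a decomposition, and $\gamma_\theta(F_j)$ is a martingale along the chain.

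Expand $\mathbb E(F_j(W)\mid\zeta)=\sum_ia_iH_i(\zeta)$ in orthonormal Hermite polynomials. Since $\mathbb E(\zeta\mid W)=\sqrt\eta\,\langle\Sigma^+v,W-x\rangle$, condition (2) says that $a_1=0$. Therefore
$$
\gamma_{\theta'}(F_j)-\gamma_\theta(F_j)=\sum_{i\ge2}a_ir^iH_i(\xi),
$$
and this increment has conditional variance at most $r^4C^2$.

Each move lowers the trace of $\Sigma$ by $\varepsilon$, so the chain stops after at most $n/\varepsilon$ moves. In its final state $\theta$, at most $k$ eigenvalues of $\Sigma$ are as large as $\eta$, and
$$
\mathbb E\big(\gamma_\theta(F_j)-\gamma(F_j)\big)^2\le nC^2\varepsilon/\eta^2 . \tag{3}
$$

Now let the $F_j$ be general. For each $m$, apply this construction to bounded continuous functions within $1/m$ of the $F_j$ in $L^1(\gamma)$, with $\eta=1/m$ and $\varepsilon$ sufficiently small. By (1) and (3), we obtain decompositions $\theta_m$ whose $(k+1)$th largest eigenvalue is below $1/m$ and which satisfy
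$$
\mathbb E|\gamma_{\theta_m}(F_j)-\gamma(F_j)|\le3/m .
$$
They are tight by (1), so a subsequence converges in distribution to some $\theta=(X,\Sigma)$, and $\operatorname{rank}\Sigma\le k$ almost surely.

For bounded continuous $G$, the map $\theta\mapsto\gamma_\theta(G)$ is bounded and continuous. It follows that $\theta$ is a decomposition and that, along the subsequence,
$$
\mathbb E|\gamma_\theta(G)-\gamma(G)|=\lim\mathbb E|\gamma_{\theta_m}(G)-\gamma(G)|\le2\gamma(|G-F_j|).
$$
Using (1) once more gives $\mathbb E|\gamma_\theta(F_j)-\gamma(F_j)|\le4\gamma(|G-F_j|)$. Let $G$ tend to $F_j$ in $L^1(\gamma)$. ∎

We use Theorem 4 in the following form. Factor $\Sigma=AA^T$ measurably, where $A$ is an $n\times k$ matrix with $\|A\|\le1$. If $Y$ is a standard Gaussian vector in $\mathbb R^k$ independent of $(X,A)$, then $X+AY$ has distribution $\gamma$. Conditionally on $(X,A)$, each $F_j(X+AY)$ still has mean $\gamma(F_j)$.

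For Theorem 1 we take $k=1$. The fact we need on the line is that a set of measure one half carries a distribution dominated by the normal one in the convex order.

**Lemma 1.** *Let $B\subset\mathbb R$ be closed with $\mathbb P(\zeta\in B)\ge1/2$. There is a random variable $T$ taking at most two values, all in $B$, such that $\mathbb Ef(\zeta)\le\mathbb Ef(T)$ for every concave $f\colon\mathbb R\to\mathbb R$.*

*Proof.* If $0\in B$, take $T=0$. Otherwise let $(-a,b)$ be the component of the complement of $B$ that contains $0$. Its normal measure is at most $1/2$, so $a$ and $b$ are finite. Let $T$ be the centred variable with values $-a$ and $b$.

The number $\mathbb Ef(T)$ is the height at $0$ of the chord of $f$ over $[-a,b]$, and it does not increase when the interval is enlarged. It therefore suffices to prove the inequality when $(-a,b)$ has measure exactly $1/2$. By symmetry we may also assume $b\le a$.

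Put $b_0=\Phi^{-1}(3/4)$ and $r=\Phi(-a)=\Phi(b)-1/2$. Then $b\le b_0$ and $r\le1/4$. Concavity of $\Phi$ on $[0,\infty)$ gives $r\ge b/(4b_0)$. The shortest interval of measure $1/2$ is the symmetric one, so $a+b\ge2b_0$. Consequently
$$
q:=\mathbb P(T=-a)=\frac b{a+b}\le2r\le\frac12 .
$$

Conditionally on $\zeta\le\Phi^{-1}(2r)$, the variable $\zeta$ has median $-a$ and an increasing density. Its quantile function is then concave, so its mean is at most $-a$. Since $q\le2r$, it follows that
$$
\mathbb E\big(\zeta\mid\zeta\le\Phi^{-1}(q)\big)\le-a .
$$
Let $T'$ be the conditional expectation of $\zeta$ given the indicator of $\{\zeta\le\Phi^{-1}(q)\}$. Both $T$ and $T'$ are centred two-point variables that take their lower value with probability $q$. Thus $T$ is distributed as $cT'$ for some $0<c\le1$. Jensen's inequality and the comparison of chords give $\mathbb Ef(\zeta)\le\mathbb Ef(T')\le\mathbb Ef(T)$. ∎

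*Proof of Theorem 1.* Apply Theorem 4 to the indicator of $\{g\le M\}$. We may then write $Z=X+\zeta V$, where $|V|\le1$ and $\zeta$ is independent of $(X,V)$. Condition on $(X,V)$ and put $h(t)=g(X+tV)$. Almost surely, $h(\zeta)$ is integrable and the closed set $B=\{h\le M\}$ has normal measure at least $1/2$.

Define $K\ge0$ by $K(0)=K'(0)=0$ and $K''(t)=\lambda(X+tV)$. Taylor's formula and Tonelli's theorem give
$$
\mathbb E\big(K(\zeta)\mid X,V\big)=\int\lambda(X+tV)\,\mathbb E(\zeta-|t|)_+\,dt=\mathbb E\big(w(\zeta)\lambda(Z)\mid X,V\big),
$$
which is almost surely finite. Since $|V|\le1$ and $\lambda\ge0$, the function $h-K$ is concave, and it is at most $M$ on $B$. Lemma 1 therefore yields
$$
\mathbb E\big(h(\zeta)-K(\zeta)\mid X,V\big)\le M .
$$
Taking expectations and applying Hölder's inequality,
$$
\mu-M\le\mathbb E\big(w(\zeta)\lambda(Z)\big)\le c_p\|\lambda(Z)\|_p .
$$

For optimality, let $\kappa\ge0$ be continuous with compact support on $\mathbb R$. Define $K$ by $K(0)=K'(0)=0$ and $K''=\kappa$. If $b>\int\kappa$, then $g(x)=bx_1+K(x_1)$ is strictly increasing in $x_1$, so $g(Z)$ has median $0$. Its mean is $\mathbb E(w(\zeta)\kappa(\zeta))$, and $\nabla^2g\le\lambda$ with $\lambda(x)=\kappa(x_1)$. By duality, the supremum of $\mathbb E(w(\zeta)\kappa(\zeta))/\|\kappa(\zeta)\|_p$ over such $\kappa$ is $c_p$. ∎

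The first corollary uses the independence of Theorem 1 from the dimension.

*Proof of Corollary 1.* If the first inequality fails, there is an $s<\mu-L/(2N)$ with $\mathbb P(g(Z)\le s)\ge2^{-1/N}$. The function
$$
G(x^{(1)},\dots,x^{(N)})=g(x^{(1)})+\dots+g(x^{(N)})
$$
on $\mathbb R^{nN}$ satisfies $\nabla^2G\le L$. Under the standard Gaussian measure it has mean $N\mu$, and it is at most $Ns$ with probability at least $1/2$. So it has a median no larger than $Ns<N\mu-L/2$, contrary to Theorem 1. The second inequality follows from the concavity of $1-2^{-t}$ on $[0,1]$. ∎

*Proof of Corollary 2.* The polynomial has Hessian $2A$ and mean $\operatorname{tr}A$. Apply Theorem 1 to it with $L=2\alpha_+$, and to its negative with $L=2\alpha_-$. ∎

For the remaining results we apply Theorem 4 to $g$ and $g^2$. This gives $Z=X+AY$, where $Y$ is standard Gaussian in the plane. Conditionally on $(X,A)$, the function
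$$
h(y)=g(X+Ay),\qquad y\in\mathbb R^2,
$$
is such that $h(Y)$ has mean $\mu$ and variance $\sigma^2$. In the plane the Hilbert–Schmidt and operator norms are comparable, so a small Hessian forces $h$ to be nearly affine.

**Lemma 2.** *Let $Y$ be standard Gaussian in $\mathbb R^2$ and let $h(Y)$ have mean $\mu$ and variance $\sigma^2$. Suppose that $h$ has a weak Hessian with $\mathbb E\|\nabla^2h(Y)\|^2<\infty$, and put $a=\mathbb E\nabla h(Y)$. Then*
$$
\mathbb E\big(h(Y)-\mu-\langle a,Y\rangle\big)^2=\sigma^2-|a|^2\le\mathbb E\|\nabla^2h(Y)\|^2 .
$$

*Proof.* Let $h_i$ be the component of degree $i$ in the Hermite expansion of $h$ (see, for example, [8]). Then $h_0=\mu$ and $h_1(y)=\langle a,y\rangle$, so both sides of the equality are $\sum_{i\ge2}\mathbb Eh_i(Y)^2$. Moreover,
$$
2\sum_{i\ge2}\mathbb Eh_i(Y)^2\le\sum_ii(i-1)\,\mathbb Eh_i(Y)^2=\mathbb E\|\nabla^2h(Y)\|_{\mathrm{HS}}^2\le2\,\mathbb E\|\nabla^2h(Y)\|^2 . \qquad∎
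$$

*Proof of Theorem 2.* Both thresholds depend only on $\mu$, $\sigma$, $L$ and $z$. It therefore suffices to prove the inequalities for $h(Y)$, conditionally on $(X,A)$. Since $\|A\|\le1$, the gradient of $h$ is $L$-Lipschitz. Lemma 2 gives $\tau\le|a|\le\sigma$.

For the first inequality, choose a unit vector $e$ with $a=|a|e$. Taylor's inequality gives
$$
\mathbb Eh(Y+ze)\ge\mu+z|a|-Lz^2/2 .
$$
Let $D=\{h\ge\mu+\tau z-L(1+z^2)/2\}$. Theorem 1, applied to $h(\cdot+ze)$, shows that $\mathbb P(Y+ze\in D)\ge1/2$. By the Neyman–Pearson lemma, the half-plane $\{y:\langle y,e\rangle\ge z\}$ has the smallest standard Gaussian measure among all sets with this property. Hence $\mathbb P(Y\in D)\ge\bar\Phi(z)$.

For the second inequality, put $b=\nabla h(0)$, so that
$$
|h(y)-h(0)-\langle b,y\rangle|\le L|y|^2/2 .
$$
Taking expectations gives $h(0)\le\mu+L$. We also have $|b|\le|a|+L\,\mathbb E|Y|\le\sigma+\sqrt2L$. With $\beta=|b|/L$ and $R=|Y+b/L|$, it follows that
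$$
h(Y)\le\mu+L+\frac L2\big(R^2-\beta^2\big).
$$
By Corollary 2, the median of $R^2$ is at most its mean $\beta^2+2$. The Gaussian isoperimetric inequality [1, 18] says that a $1$-Lipschitz function of $Y$ exceeds its median by more than $z$ with probability at most $\bar\Phi(z)$. So $R\le\sqrt{\beta^2+2}+z$ outside an event of probability at most $\bar\Phi(z)$. When this bound holds,
$$
h(Y)\le\mu+2L+zL\sqrt{\beta^2+2}+\frac L2z^2\le\mu+\sigma z+\frac L2\big(z^2+4\sqrt2\,z+4\big).
$$
The last bracket is at most $(z+3)^2$. ∎

*Proof of Corollary 3.* For part a), the assumption gives $\tau^2\ge L(2l+L)$. The argument of $\bar\Phi$ is then the smaller root of $\tau z-L(1+z^2)/2=l$, and Theorem 2 applies. If $l=0$ and $\sigma\ge3L/2$, this root is at most $2/(1+\sqrt5)<0.62$, whereas $\Phi^{-1}(3/4)>0.67$.

For part b), let $\psi$ be a non-decreasing function such that $\psi(\zeta)$ is distributed as $g(Z)$. Since $\tau\ge\sigma-L$, Theorem 2 gives, at every continuity point $z\ge0$ of $\psi$,
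$$
-\frac L2(1+z)^2\le\psi(z)-\mu-\sigma z\le\frac L2(z+3)^2 .
$$
Applying Theorem 2 to $-g$ gives the reflected bounds for $z\le0$. Since $\psi$ has only countably many discontinuities, $(\psi(\zeta),\zeta)$ is the required coupling. ∎

*Proof of Theorem 3.* We may assume that the right-hand side is finite. Condition on $(X,A)$, write $a=|a|e$ as before, and put $\zeta=\langle e,Y\rangle$. This variable is standard normal conditionally on $(X,A)$, and hence also unconditionally. By orthogonality and Lemma 2,
$$
\mathbb E\Big(\big(h(Y)-\mu-\sigma\zeta\big)^2\Bigm|X,A\Big)=\sigma^2-|a|^2+(\sigma-|a|)^2\le2\big(\sigma^2-|a|^2\big)\le2\,\mathbb E\big(\|\nabla^2h(Y)\|^2\bigm|X,A\big).
$$
Finally, $h(Y)=g(Z)$ and $\|\nabla^2h(Y)\|=\|A^T\nabla^2g(Z)A\|\le\|\nabla^2g(Z)\|$. Taking expectations completes the proof. ∎
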